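# Exact and sequential designs for trace criteria on Schauder bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Gadat showed that, for regression on Schauder functions, the D-optimal way to add one point to a design is to add a dyadic knot. We prove localization theorems for trace criteria and for any number of added points. For linear splines with arbitrary knots, the exact designs of minimal integrated variance lie on the knots for every sample size. In any dimension and for any positive definite weight matrix, localization holds from an explicit number of observations per node, which is optimal to within one. In these cases the sequential algorithm produces globally optimal exact designs.

*Key words:* Sequential optimal design, exact design, trace criterion, Schauder basis

*MSC:* 62K05, 62L05, 41A15

## 1. Introduction

This paper locates the designs that minimize the variance of a regression estimate on the Schauder basis. The designs are exact, so each point carries a whole number of observations. We ask when a search over the domain can be replaced by a search over a finite set, and when nothing is lost by choosing the points one at a time.

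The closest work is that of Cohen and Gadat [1], whose numbering we follow; [2] is its journal version. Their Theorem 1 states that the point whose addition maximizes the determinant of the information matrix is found among the midpoints and endpoints of the supports. Their algorithm, however, minimizes the integrated variance, which is a trace criterion. For trace criteria, localization is obtained only under two conjectures [1, Theorem 3].

For continuous designs the question is easy: a point can be split among knots without loss of information. See [3] for admissible spline designs and [4] for spline wavelet models. Rounding a continuous design [5] gives an efficient exact design, but does not prove it optimal. For exact designs, determinant and trace behave differently. In multilinear models on a cube, some D-optimal design always lies on the vertices, whereas A-optimal designs may use interior levels [6].

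Our contribution has two main parts.

* **In dimension one** (Theorem 1), we treat linear splines, and hence all tree-structured Schauder families. The criteria are those of Kiefer [7], from the determinant to the integrated variance. Every optimal batch of new points lies on the knots, provided the current design lies on the knots or meets every cell. The empty design is allowed, so the theorem locates the exact optimal designs of every size. It fails for every Kiefer exponent beyond the trace.
* **In any dimension** (Theorem 2), we treat products of arbitrary finite Schauder families and all positive definite trace criteria. The hypothesis is that the best fractional allocation gives each node at least $k$ observations, for an explicit $k$. For the A-criterion, $k=1$ in every dimension.

We deduce that the sequential algorithm is globally optimal (Theorem 3). We also answer negatively, for families that reproduce a linear function, the question in [1, Section 6] of extending localization to smooth bases (Theorem 4).

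Section 2 defines the model. Section 3 states the results for a fixed basis, and Section 4 considers changes of basis. Section 5 shows that the hypotheses are needed. The proofs are in the appendix.

## 2. Model

### 2.1. Basis expansion

We observe $\eta(x)+\epsilon$ at points $x$ of a compact set $E$. The errors are uncorrelated with variance one, and $\eta$ lies in a $p$-dimensional space $V$ of continuous functions.

A basis $\varphi=(\varphi_1,\dots,\varphi_p)^\top$ of $V$ is *nodal* if
$$\varphi_i\ge0,\qquad \sum_i\varphi_i\le1,$$
and each $\varphi_i$ equals $1$ at exactly one point $a_i$, called a *node*. This is a variant of the peaked partitions of unity of [8]. We use three examples.

*Linear splines.* Given $0<a_1<\dots<a_p<1$, let $V$ be the space of continuous piecewise affine functions on $[0,1]$ with these knots that vanish at $0$ and $1$. The hat functions form a nodal basis. The closed intervals $[a_i,a_{i+1}]$, $1\le i<p$, are the *cells*.

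*Schauder families.* Put
$$\Lambda_{0,0}(x)=\left(\tfrac12-|x-\tfrac12|\right)_+,\qquad \Lambda_{j,l}(x)=2^{j/2}\Lambda_{0,0}(2^jx-l),\quad 0\le l<2^j.$$
For any finite index set $I$, the span $V_I$ has a nodal basis whose nodes are the midpoints of the supports (Lemma 1). We call $I$ a *tree* if it contains the father of each of its elements other than $(0,0)$. All knots in $(0,1)$ are then nodes, so $V_I$ is a linear spline space, by a dimension count.

*Products.* Tensor products of nodal bases are nodal. This covers the index sets $I_1\times\dots\times I_d$ on $[0,1]^d$.

### 2.2. Designs and criteria

A design $\mathbf x$ is a finite multiset of points of $E$. It is *nodal* if all its points are nodes; the empty design is nodal. The information and moment matrices are
$$M_{\mathbf x}=\sum_{x\in\mathbf x}\varphi(x)\varphi(x)^\top,\qquad \mu=\int_E\varphi\varphi^\top .$$
A *trace criterion* is $\operatorname{Tr}(CM^{-1})$, with $C$ symmetric and positive definite. The choice $C=\mu$ gives the integrated variance. The *A-criterion* is the sum of the variances of the estimated Schauder coefficients. It corresponds to $C=A$, where $A$ represents the sum of the squared Schauder coefficients in the nodal basis.

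The eigenvalues of $\mu M^{-1}$ do not depend on the basis. Define
$$\Phi_q(M)=\operatorname{Tr}\big((\mu M^{-1})^q\big)\quad(q>0),\qquad \Psi_t(M)=\det(t\,\mathrm{Id}+\mu M^{-1})\quad(t\ge0).$$
Thus $\Psi_0$ is the D-criterion and $\Phi_1$ is the integrated variance. Up to a constant factor, $\Psi_t$ is the criterion of [1, Conjecture 2] for the matrix $\mu^{-1}$.

All criteria take the value $+\infty$ at singular matrices. An *optimal completion of $\mathbf x$ of size $n$* is a nonsingular design minimizing the criterion among the $n$-point designs that contain $\mathbf x$. By compactness, it exists whenever some completion is nonsingular. For empty $\mathbf x$, it is an exact optimal design.

## 3. Optimization steps

### 3.1. Adding one point

For $M$ invertible, the classical update formulas [9] are
$$(M+vv^\top)^{-1}=M^{-1}-\frac{M^{-1}vv^\top M^{-1}}{1+v^\top M^{-1}v},\qquad \frac{\det(M+vv^\top)}{\det M}=1+v^\top M^{-1}v.\tag{1}$$
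The determinant is convex in $v$, which explains [1, Theorem 1]. The gain in a trace criterion is a ratio of quadratics and can have an interior maximum, so other arguments are needed.

### 3.2. Localization in dimension one

**Theorem 1.** *Let $V$ be a linear spline space with arbitrary knots. Take as criterion $\Phi_q$ with $0<q\le1$, or $\Psi_t$ with $t\ge0$. Let $\mathbf x$ be any design and $\mathbf y$ an optimal completion of any size. Then each added point is a node, or lies in a cell containing no other point of $\mathbf y$, multiplicities included.*

*All added points are nodes in each of the following cases:*

*(a) $\mathbf x$ meets every cell;*

*(b) $\mathbf x$ is nodal.*

*In particular, for every $n\ge p$, every exact optimal design of size $n$ is nodal.*

**Remark 1.** The proof also covers splines without boundary conditions, with $0$ and $1$ counted as nodes, if there are at least two cells.

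### 3.3. Trace criteria in any dimension

Write $c_i=\sqrt{C_{ii}}$. A nodal design with $n_i$ observations at $a_i$ has criterion value $\sum_i c_i^2/n_i$.

Suppose that $\mathbf x$ is nodal, with $\nu_i\ge0$ observations at $a_i$, and let $n>\sum_i\nu_i$. The best fractional allocation extending $\mathbf x$ is
$$n_i^*=\max(\nu_i,\tau c_i),\qquad\text{where }\tau>0\text{ solves }\sum_i n_i^*=n.$$

**Theorem 2.** *Let $V$ be any space with a nodal basis, and let $k\ge1$ be an integer such that*
$$\frac{C_{ij}}{c_ic_j}<\frac{2k-1}{2k+1}\qquad(i\ne j).\tag{2}$$
*If $n_i^*\ge k$ for all $i$, then every optimal completion of $\mathbf x$ of size $n$ for $\operatorname{Tr}(CM^{-1})$ is nodal. The optimal value is the minimum of $\sum_i c_i^2/n_i$ over integers $n_i\ge\max(\nu_i,k)$ with sum $n$.*

Every positive definite $C$ satisfies (2) for some $k$. The condition on $n^*$ holds for batches of all sizes if every $\nu_i\ge k$. For the empty design it reads $n\ge k\sum_i c_i/\min_i c_i$.

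In the main examples, $k$ depends neither on the dimension nor on the resolution.

**Corollary 1.** *Consider a product $I_1\times\dots\times I_d$ of finite Schauder families, with $d\ge1$.*

*(a) For the A-criterion, Theorem 2 applies with $k=1$.*

*(b) For the integrated variance, it applies with $k=2$ if the factors are trees.*

*(c) Suppose each factor consists of all functions up to some resolution. For the integrated variance, Theorem 2 then applies with $k=1$. For every $n\ge p$, the exact optimal designs are precisely the nodal designs whose counts differ by at most one.*

### 3.4. Global optimality for a fixed basis

The *sequential algorithm* repeatedly adds a point of $E$ that minimizes the criterion.

**Theorem 3.** *(a) For linear splines and the integrated variance, start with one observation at each node. The sequential design of size $n$ is an exact optimal design for every $n\ge p$.*

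*(b) For any nodal basis and any trace criterion satisfying (2), start with $k$ observations at each node. The same conclusion holds for every $n\ge k\sum_i c_i/\min_i c_i$.*

*In both cases, each step selects a node maximizing $c_i^2/(n_i(n_i+1))$, where the $n_i$ are the current counts.*

This selection rule is Huntington's method of equal proportions. Its optimality among integer allocations is known; see [10]. What is added here is that no design using other points of $E$ does as well.

## 4. Changes of basis

### 4.1. Births and deaths

The algorithm of [1] modifies the family between observations. Localization persists as long as the families are trees, whatever rule selects them.

**Corollary 2.** *Let $I_0,I_1,\dots$ be nonempty trees, each having at most one element outside its predecessor. Let $\mathbf x_0$ consist of the nodes of $I_0$. Let $\mathbf x_{n+1}$ be an optimal one-point completion of $\mathbf x_n$ in the model $I_{n+1}$, for a criterion of Theorem 1. Then the added point is a node of $I_{n+1}$.*

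### 4.2. Smooth families

**Theorem 4.** *Let $\Lambda:[0,1]\to\mathbb R^p$, $p\ge3$, be continuous with linearly independent components. Suppose that $\Lambda'$ exists and never vanishes on $(0,1)$. In the model spanned by these components, for every finite $F\subset[0,1]$ there is a nonsingular design whose D-optimal next points all lie outside $F$.*

The condition on $\Lambda'$ holds for every differentiable family whose span contains $x\mapsto x$.

## 5. Examples

### 5.1. The exception in Theorem 1 occurs

Take the nodes $1/4,1/2$ and the design $\{1/16,7/8\}$. Then $M=\mathrm{Id}/16$ and $24\mu=\left(\begin{smallmatrix}4&1\\1&6\end{smallmatrix}\right)$. By (1), the decrease in integrated variance is proportional to
$$\frac{4v_1^2+2v_1v_2+6v_2^2}{1+16v_1^2+16v_2^2},\qquad v=\varphi(\xi).$$
This equals $4/17$ and $6/17$ at the nodes. At $\xi=15/32$ it takes the larger value $13/36$.

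### 5.2. Theorem 1 fails for every $q>1$

Take a tree for which $[1/4,1/2]$ is a cell and both neighbouring cells have length $\varepsilon$. Observe $1/4$ and $1/2$ once and every other node $N$ times. Add one point $\xi$, and let $N\to\infty$ and then $\varepsilon\to0$.

The nonzero limiting eigenvalues of $24\mu M^{-1}$ are those of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)(\mathrm{Id}+vv^\top)^{-1}$, where $v$ holds the values at $\xi$ of the two hats of the cell. They are:

* $2$ and $1$ for $\xi=3/8$;
* $(3\pm\sqrt3)/2$ for $\xi=1/4$ or $1/2$;
* $3$ and $1$ for any other node.

By strict convexity of $z^q$, the point $3/8$ beats every node.

### 5.3. The value of $k$ is optimal to within one

Take the nodes $1/4,1/2$, the matrix $C=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, and $k$ observations at each node. Adding a node gains $1/(k(k+1))$, while adding $3/8$ gains $(1+\rho)/(k(2k+1))$.

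Localization therefore fails if $k<(1-\rho)^{-1}-1$. Condition (2) reads $k>(1-\rho)^{-1}-\frac12$.

### 5.4. A sample size condition is needed in dimension two

Take the tensor square of the spline space with nodes $1-2h,1-h$. As $h\to0$, for a fixed information matrix, the integrated variance tends to $1/9$ times the variance at $(1-2h,1-2h)$. The latter variance is $1$ for the only nonsingular nodal design of size four.

Identify $[1-2h,1-h]^2$ with the unit square. The design $(\frac18,0),(0,\frac18),(\frac12,\frac12),(1,1)$ is nonsingular. It estimates the value at the origin with weights $(8,8,-4,1)/13$, hence with variance $145/169<1$.

## 6. Conclusion

The localization property of [1] extends to trace criteria and to batches of any size, under hypotheses that cannot simply be dropped. It turns the search for an exact optimal design into an apportionment problem, which the sequential algorithm solves.

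We do not know whether $k=1$ suffices in Corollary 1(b). The convergence of the coupled stochastic algorithm of [1] is not addressed here.

## 7. Appendix

We first prove three lemmas.

**Lemma 1.** *For every finite Schauder family on $[0,1]$, the space $V_I$ has a nodal basis whose nodes are the midpoints of the supports. In this basis,*
$$-3^{-1/2}<\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}}\le0\qquad(i\ne j).$$

*Proof.* List the supports $J_1,\dots,J_p$ by nonincreasing length. Let $a_i$ be the midpoint of $J_i$, and $H_i$ the hat of height one on $J_i$. The sum of the squared Schauder coefficients of $\sum\beta_iH_i$ is $4\sum|J_i|\beta_i^2$.

Build the basis in $p$ steps. At step $m$, set $\varphi_m=H_m$. For $i<m$, put $b_{im}=\varphi_i(a_m)$ and replace $\varphi_i$ by $\varphi_i-b_{im}H_m$.

Before this step, each $\varphi_i$ is affine on $J_m$, and no earlier node is interior to $J_m$. The step changes no value outside the interior of $J_m$. Afterwards, $\varphi(a_m)$ is the $m$th unit vector and $\varphi$ is affine on each half of $J_m$. So the properties
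$$0\le\varphi_i\le H_i,\qquad \sum_i\varphi_i\le1,\qquad \varphi_i(a_i)=1$$
are preserved, and the basis is nodal. Moreover $0\le b_{im}<1$, and $b_{im}>0$ forces $|J_i|\ge2|J_m|$.

We have $\int H_m^2=|J_m|/3$, and $\int fH_m=f(a_m)|J_m|/2$ for $f$ affine on $J_m$. For $i,j<m$, step $m$ therefore increases $A_{ij}$ by $4|J_m|b_{im}b_{jm}$ and decreases $\mu_{ij}$ by one sixth of that amount. It creates the entries
$$A_{im}=-4|J_m|b_{im},\qquad \mu_{im}=|J_m|b_{im}/6.$$
Since $\mu_{im}$ stays nonnegative, the final matrix satisfies
$$-4|J_m|b_{im}\le A_{im}\le-3|J_m|b_{im}.$$
Also $A_{mm}\ge4|J_m|$ and $A_{ii}\ge4|J_i|+4|J_m|b_{im}^2$. Hence $A_{im}^2/(A_{ii}A_{mm})\le b_{im}^2/(2+b_{im}^2)<1/3$. ∎

Let $\Sigma=\{(1-s,s)^\top:0\le s\le1\}$ and $\mathbf 1=(1,1)^\top$.

**Lemma 2.** *Let $P$ be a symmetric $2\times2$ matrix with $P_{11},P_{22}\ge2P_{12}>0$, where at least one diagonal entry exceeds $2P_{12}$. Let $\kappa\ge0$. Suppose that, for some $g\in\Sigma$, the matrix $S-gg^\top$ is positive semidefinite with nonnegative entries. Then*
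$$F(v)=\operatorname{Tr}(PX^{-1})+\frac{\kappa}{\det X},\qquad X=S+vv^\top,$$
*has no finite local minimum in the interior of $\Sigma$.*

*Proof.* Suppose that $v$ is such a minimum. Assume first that $S$ is invertible, and put $y=S^{-1}v$ and $w=S\mathbf 1$, so that $w^\top y=1$. By (1), with $\kappa'=\kappa/\det S$,
$$F(v)=\text{const}-\frac{y^\top(P+\kappa'S)y}{(w^\top y)^2+y^\top Sy}.$$
The ratio is homogeneous of degree zero, so it has a local maximum $\gamma>0$ at $y$ in $\mathbb R^2$. The quadratic form $\gamma ww^\top+(\gamma-\kappa')S-P$ thus vanishes at $y$ and is nonnegative nearby. It is therefore positive semidefinite and annihilates $y$.

Testing it on a vector orthogonal to $w$ gives $\gamma>\kappa'$. Put $\sigma=\gamma/(\gamma-\kappa')\ge1$, and replace $(S,w,y,P)$ by $(\sigma S,\sigma w,y/\sigma,\sigma^2P/\gamma)$. The hypotheses are preserved, and now
$$Q:=ww^\top+S-P\succeq0,\qquad Qy=0,\qquad Py=w+v.$$
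Set $\beta=S_{12}$, $\Delta_1=1+w_1-2w_2$ and $\Delta_2=1+w_2-2w_1$. Since $S_{ii}=w_i-\beta$,
$$w_i\Delta_i-3\beta=(P_{ii}-2P_{12})+(Q_{ii}-2Q_{12}).\tag{3}$$
Note that $w_1,w_2>0$. We claim that, after exchanging the indices if necessary,
$$w_1\Delta_1\ge3\beta,\qquad \Delta_2>0.\tag{4}$$

If $Q_{12}\le0$, the right side of (3) is nonnegative for both indices and positive for one. This gives (4).

If $Q_{12}>0$, then $Qy=0$ forces $y_1y_2<0$, say $y_1<0<y_2$. From $(Py)_1>0$ we get $y_2>2|y_1|$. Hence $Q_{11}=Q_{12}y_2/|y_1|>2Q_{12}$, and (3) gives the first part of (4). The second follows from $Py=w+v$:
$$\Delta_2=3v_1+(P_{22}-2P_{12})y_2+(2P_{11}-P_{12})|y_1|>0.$$

Now $\Delta_1+2\Delta_2=3(1-w_1)$ and $2\Delta_1+\Delta_2=3(1-w_2)$. So (4) yields
$$w_1(1-w_1)>\beta,\qquad w_1(1-w_2)>\beta.\tag{5}$$
The hypothesis on $S$ gives $w_i\ge g_i$ and $\beta\ge g_1g_2$. The second inequality of (5) then implies $w_1g_1>g_1g_2$, so $w_1>g_2$. Consequently
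$$w_1(1-w_1)-g_1g_2=-(w_1-g_1)(w_1-g_2)\le0,$$
which contradicts the first inequality of (5).

If $S$ is singular, it is a multiple of $gg^\top$. Then $F$ is a rational function on $\Sigma$ with a pole at $g$, so it is not constant and any local minimum is strict. For small $\varepsilon>0$, replacing $S$ by $S+\varepsilon\,\mathrm{Id}$ would leave an interior local minimum nearby. This has just been excluded. ∎

For the last lemma, fix an integer $k\ge1$ and put
$$r=\frac{2k-1}{2k+1},\qquad \psi(s)=s^2+rs(1-s).$$
Let $\omega$ be the function of period one with $\omega(s)=s(1-s)/(k+s)$ on $[0,1]$.

**Lemma 3.** *For a nodal basis and any design $\mathbf y$, set*
$$u_i=\sum_{x\in\mathbf y}\psi(\varphi_i(x)),\qquad z_i=u_i+\omega(u_i).$$
*Then $\sum_i z_i$ is at most the number of points of $\mathbf y$ at which $\varphi\ne0$.*

*Proof.* On $[0,1]$, the function $\omega$ is concave and vanishes at both ends. Hence $\omega(s+s')\le\omega(s)+\omega(s')$ for $s,s'\in[0,1]$ with $s+s'\le1$. Applying this to $\omega(1-\cdot)$ at $1-s,1-s'$ handles $s+s'>1$. So $\omega$ is subadditive on $\mathbb R$, and
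$$z_i\le\sum_{x\in\mathbf y}\theta(\varphi_i(x)),\qquad \theta:=\psi+\omega\circ\psi=\frac{(k+1)\psi}{k+\psi}.$$
The function $D=(2k+1)(k+\psi)$ is positive and increasing on $[0,1]$. A direct computation gives the equality below, and the sign of $2s-1$ gives the inequality:
$$\theta(s)-s=\frac{s(1-s)(2s-1)}{D(s)}\le\frac{s(1-s)(2s-1)}{D(1/2)}.$$
For nonnegative $s_0,\dots,s_p$ with sum one,
$$\sum_i s_i(1-s_i)(2s_i-1)=2\sum_{i<j}s_is_j(s_i+s_j-1)\le0.$$
Therefore $\sum_i\theta(s_i)\le1$. Take $s_i=\varphi_i(x)$ for $i\ge1$, and drop the term $\theta(s_0)\ge0$. Each point thus contributes at most one to the bound on $\sum_i z_i$, and contributes zero if $\varphi(x)=0$. ∎

**Proof of Theorem 1.** Let $\xi$ be an added point that is not a node, and let $\mathbf y'$ be $\mathbf y$ with one copy of $\xi$ removed. Then $\xi$ is an optimal addition to $\mathbf y'$.

If $\xi<a_1$ or $\xi>a_p$, moving it to the nearest node adds a nonzero positive semidefinite matrix to $M_{\mathbf y}$. This strictly decreases each criterion. So $\xi$ is interior to a cell $[a,b]$, of length $h$. Suppose that $\mathbf y'$ meets $[a,b]$.

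*Reduction to two coordinates.* For $x\in[a,b]$, let $v(x)\in\Sigma$ hold the values of the hats at $a$ and $b$. The block of $M_{\mathbf y'}$ indexed by the other nodes is also a block of $M_{\mathbf y}$, so it is positive definite. For $\lambda\ge0$, let $S_\lambda$ be the Schur complement of the corresponding block in $M_{\mathbf y'}+\lambda\mu$.

As a quadratic form in $(\eta(a),\eta(b))$, the matrix $S_\lambda$ gives the minimum of $\sum_{x\in\mathbf y'}\eta(x)^2+\lambda\int\eta^2$ over the other nodal values. The minimizations to the left and right of the cell are independent. Thus
$$S_\lambda=\sum_{x\in\mathbf y'\cap[a,b]}v(x)v(x)^\top+\frac{\lambda h}{6}\begin{pmatrix}2&1\\1&2\end{pmatrix}+\begin{pmatrix}L(\lambda)&0\\0&R(\lambda)\end{pmatrix},$$
where
$$L(\lambda)=\min_{\eta\in V,\ \eta(a)=1}\Big(\sum_{x\in\mathbf y',\,x<a}\eta(x)^2+\lambda\int_0^a\eta^2\Big)$$
and $R$ is defined symmetrically. We have $L(0)\ge0$ and $L(\lambda)\ge L(0)+\lambda L_*$, with $L_*=\min_{\eta(a)=1}\int_0^a\eta^2>0$. The same holds for $R$.

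Consequently $S=S_0$ and $P_\lambda=S_\lambda-S_0$ satisfy the hypotheses of Lemma 2 for every $\lambda>0$. The map $\lambda\mapsto P_\lambda$ is smooth at $0$, and its derivative $P_0'$ satisfies them too.

Add to $\mathbf y'$ a point near $\xi$ with coordinates $v$. Let $M$ be the resulting information matrix and $X=S+vv^\top$. The Schur determinant formula gives
$$\det(\mathrm{Id}+\lambda\mu M^{-1})=B(\lambda)\,G_\lambda(v),\qquad G_\lambda(v)=1+\operatorname{Tr}(P_\lambda X^{-1})+\frac{\det P_\lambda}{\det X}.\tag{6}$$
Here $B(\lambda)>0$ is smooth and independent of $v$, and $B(0)=1$.

*The contradiction.* We show that $v^0=v(\xi)$ is not a local minimum of the criterion.

* For $\Psi_0$, the function $\det X$ is quadratic along $\Sigma$, with leading coefficient $\mathbf 1^\top S\mathbf 1>0$. It has no interior local maximum.
* For $\Psi_t$ with $t>0$, apply Lemma 2 to (6) with $\lambda=1/t$.
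* For $\Phi_1$, differentiate (6) at $\lambda=0$. This gives $\Phi_1=B'(0)+\operatorname{Tr}(P_0'X^{-1})$, and Lemma 2 applies.

Finally, let $0<q<1$. By scaling, $z^q=K_q\int_0^\infty\log(1+\lambda z)\lambda^{-q-1}d\lambda$ for a constant $K_q>0$. From (6) and $\log x\le x-1$,
$$\Phi_q(v)-\Phi_q(v^0)\le K_q\int_0^\infty\frac{G_\lambda(v)-G_\lambda(v^0)}{G_\lambda(v^0)}\frac{d\lambda}{\lambda^{q+1}}=K_q\big(F(v)-F(v^0)\big).$$
Here $F$ is the function of Lemma 2 with
$$P=\int_0^\infty\frac{P_\lambda}{G_\lambda(v^0)}\frac{d\lambda}{\lambda^{q+1}},\qquad \kappa=\int_0^\infty\frac{\det P_\lambda}{G_\lambda(v^0)}\frac{d\lambda}{\lambda^{q+1}}.$$
Both quotients by $G_\lambda(v^0)$ are bounded, by (6), and are $O(\lambda)$ at $0$. So the integrals converge, and $P$ inherits the required inequalities. A local minimum of $\Phi_q$ at $v^0$ would be one of $F$, which Lemma 2 excludes.

This proves the first assertion, and (a) follows at once.

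For (b), suppose that some cell has a point of $\mathbf y$ in its interior. Take a maximal run of $m$ consecutive such cells. All their interior points are added points. By the first assertion, each of these cells contains exactly one point, and their $m+1$ nodes are unobserved. The two adjoining intervals have no point of $\mathbf y$ in their interiors. So the $m+1$ corresponding hats all vanish on $\mathbf y$ outside a set of $m$ points. Then $M_{\mathbf y}$ is singular, a contradiction. ∎

**Proof of Theorem 2.** Let $\mathbf y$ be a nonsingular completion of size $n$, and write $M=M_{\mathbf y}$. Take $u_i,z_i$ as in Lemma 3. Then $u_i>0$ and $u_i\ge\nu_i$.

*Step 1: a separable lower bound.* Let $U=\operatorname{diag}(u_i)$. Expanding $(M^{-1}-U^{-1})M(M^{-1}-U^{-1})\succeq0$ gives the usual tangent inequality
$$\operatorname{Tr}(CM^{-1})\ge2\sum_i\frac{c_i^2}{u_i}-\sum_{x\in\mathbf y}\sum_{i,j}\frac{C_{ij}}{u_iu_j}\varphi_i(x)\varphi_j(x).$$
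Put $b_i=c_i/u_i$. By (2), $C_{ij}/(u_iu_j)<r(b_i^2+b_j^2)/2$ for $i\ne j$. At each point, therefore,
$$\sum_{i,j}\frac{C_{ij}}{u_iu_j}\varphi_i\varphi_j\le\sum_ib_i^2\Big(\varphi_i^2+r\varphi_i\sum_{j\ne i}\varphi_j\Big)\le\sum_ib_i^2\psi(\varphi_i).$$
The first inequality is strict if two coordinates of $\varphi$ are positive. The second is strict if exactly one is positive and it is less than $1$. Summing over $\mathbf y$ yields
$$\operatorname{Tr}(CM^{-1})\ge\sum_i c_i^2/u_i.\tag{7}$$
This is strict if $\mathbf y$ contains a point that is not a node and at which $\varphi\ne0$.

*Step 2: a multiplier.* Let $(n_i)$ minimize $\sum c_i^2/n_i$ over integers $n_i\ge\underline n_i:=\max(\nu_i,k)$ with sum $n$. Such integers exist because $\underline n_i\le n_i^*$. Put
$$\gamma=\max_i\frac{c_i^2}{n_i(n_i+1)},\qquad h_i=\frac{c_i^2}{n_i}+\gamma n_i.$$
Moving one observation cannot improve the allocation. So $\gamma\le c_i^2/(n_i(n_i-1))$ whenever $n_i>\underline n_i$. By convexity,
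$$c_i^2/j+\gamma j\ge h_i\qquad\text{for all integers }j\ge\underline n_i.\tag{8}$$

If $n_i=n_i^*$ for all $i$, then $\gamma\le\tau^{-2}$. Otherwise some $i$ has $n_i>n_i^*\ge\max(\underline n_i,\tau c_i)$. For this index, $n_i\ge k+1$ and $\gamma\le\tau^{-2}n_i/(n_i-1)$. In both cases,
$$\gamma\le\frac{k+1}{k\tau^2}.\tag{9}$$

*Step 3: comparison at each node.* We prove that
$$c_i^2/u_i+\gamma z_i\ge h_i.\tag{10}$$

Suppose first that $u_i\ge k$. Write $u_i=j+s$, with $j\ge\underline n_i$ an integer and $0\le s<1$. Let $\pi=(j+1)s/(j+s)\in[0,1]$. Then
$$\frac1{u_i}=\frac{1-\pi}{j}+\frac{\pi}{j+1},\qquad j+\pi=u_i+\frac{s(1-s)}{j+s}\le z_i.$$
Averaging (8) at $j$ and $j+1$, with weights $1-\pi$ and $\pi$, gives (10).

Suppose now that $u_i=k-\delta$ with $0<\delta<k$. Then $\nu_i<k$, so $\underline n_i=k$ and $\tau c_i\ge k$. By (9), $\gamma\le(k+1)c_i^2/k^3$. If $\delta\le1$, then $k-z_i=\delta k/(k+1-\delta)$. If $\delta>1$, then $k-z_i\le\delta$. In both cases,
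$$k-z_i\le\frac{\delta k^2}{(k+1)(k-\delta)}.$$
Hence $\gamma(k-z_i)\le c_i^2(1/u_i-1/k)$, and (10) follows from (8) at $j=k$.

*Step 4: summation.* By (7), (10) and Lemma 3,
$$\operatorname{Tr}(CM^{-1})\ge\sum_ih_i-\gamma\sum_iz_i\ge\sum_ih_i-\gamma n=\sum_i\frac{c_i^2}{n_i}.$$
The last value is attained by a nodal completion. If $\mathbf y$ is not nodal, then (7) is strict or $\sum z_i<n$. In either case $\mathbf y$ is not optimal. ∎

**Proof of Corollary 1.** The matrices $A$ and $\mu$ are Kronecker products of their one-dimensional versions. So each ratio in (2) is a product of one-dimensional ratios, at least one of which is off the diagonal.

For (a), Lemma 1 shows that a positive product has at least two off-diagonal factors. It is therefore less than $1/3$.

For (b), the endpoints of a cell of length $h$ have $\mu_{ij}=h/6$ and $\mu_{ii},\mu_{jj}\ge h/3$. All other off-diagonal entries vanish. The ratios are thus at most $1/2<3/5$.

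For (c), the knots of each factor are equally spaced, so $\mu_{ii}=2h/3$. The ratios are at most $1/4<1/3$, and all $c_i$ are equal. Theorem 2 therefore applies to the empty design for every $n\ge p$. Finally, $\sum1/n_i$ is minimal exactly at the balanced allocations. ∎

**Proof of Theorem 3.** Put $k=1$ in case (a). Every step adds a node, by Theorem 1(b) or Theorem 2. The successive gains at node $i$ are $c_i^2/(j(j+1))$ for $j\ge k$, and they decrease with $j$. After $m$ steps, the algorithm has therefore collected the $m$ largest gains over all nodes. Its design is the best nodal design of that size with all counts at least $k$. Theorem 1(b) or Theorem 2, applied to the empty design, shows that it is globally optimal. ∎

**Proof of Corollary 2.** We show by induction that the distinct points of $\mathbf x_n$ are the nodes of the tree $T_n=I_0\cup\dots\cup I_n$. Assuming this, at most one node of $I_{n+1}$ is unobserved. So a nonsingular completion exists, and $\mathbf x_n$ meets every cell. By Theorem 1(a), the added point is a node.

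If a node $a_i$ is unobserved, then neither $i$ nor any of its descendants belongs to $T_n$. Thus $\Lambda_i$ vanishes on $\mathbf x_n$, which contains all other nodes of $I_{n+1}$. Nonsingularity forces the added point to be $a_i$. This completes the induction. ∎

**Proof of Theorem 4.** Suppose that a finite set $F$ contains a D-optimal next point for every nonsingular design. Choose $F$ minimal with this property, and suppose that $s\in F\cap(0,1)$.

By minimality and (1), there is a nonsingular design $\mathbf x$ for which $s$ is the only point of $F$ maximizing
$$d(\xi)=\Lambda(\xi)^\top K\Lambda(\xi),\qquad K=\Big(\sum_{x\in\mathbf x}\Lambda(x)\Lambda(x)^\top\Big)^{-1}.$$
Fix $z\in[0,1]$, and take $m$ copies of $\mathbf x$ together with $z$. For this design, the function to maximize is proportional to
$$d(\xi)-\frac{(\Lambda(\xi)^\top K\Lambda(z))^2}{m+d(z)}.$$
For large $m$, the point $s$ still beats the rest of $F$, so it is a global maximizer. Differentiating at $s$ and using $d'(s)=0$ gives
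$$\big(\Lambda'(s)^\top K\Lambda(z)\big)\big(\Lambda(s)^\top K\Lambda(z)\big)=0\qquad\text{for all }z.$$
The second factor is positive near $z=s$, so the first vanishes there. Differentiating it at $z=s$ gives $\Lambda'(s)^\top K\Lambda'(s)=0$, which is impossible. Hence $F\subset\{0,1\}$.

Since $p\ge3$, there is $w\ne0$ orthogonal to $\Lambda(0)$ and $\Lambda(1)$. Add $m$ observations at each endpoint to a fixed nonsingular design $\mathbf x$. The resulting function $d$ satisfies $d(0),d(1)\le1/m$. By the Cauchy–Schwarz inequality,
$$\max_\xi d(\xi)\ge\frac{\max_\xi(w^\top\Lambda(\xi))^2}{\sum_{x\in\mathbf x}(w^\top\Lambda(x))^2}>0,$$
and this bound does not depend on $m$. For large $m$ neither endpoint is optimal, a contradiction. ∎
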